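# SIMPLE IS NOT CHEAP: THE QUERY COST OF ROBUSTNESS TO ONE FAILURE AND ONE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ablation record can identify a monotone explanation and still be compatible with a nearly monotone response that contradicts it on many masks. Anonymous (2026) computed this transcript fragility for a record of one query, against responses with one minimal harmful set and one recovery per chain. We determine the optimal tradeoff between queries and fragility for the same class. The result covers every budget and every fixed ablation probability, up to polynomial factors in both quantities. The lower bound holds for every record and every monotone explanation. A random record matches it for explanations that involve few units. For the all-harmless explanation under uniform masks, fragility must stay exponential until the budget reaches $\varphi^{n-o(n)}$, where $\varphi$ is the golden ratio, while $O(n^3\varphi^n)$ queries make it polynomial. We also give the exact optimum for budgets up to $\sqrt{2n}$. Dropping the chain restriction changes nothing at one query, but raises the threshold base from $\varphi$ to $(27/4)^{1/3}$. Dropping the restriction on minimal sets raises it to $2$.

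## 1 INTRODUCTION

A network may fail when some components are removed and work again when more are removed. A list of minimal harmful groups cannot express this recovery. Anonymous (2026) measures the resulting risk by *transcript fragility*: the largest ratio of prediction error to local recovery rate among responses that agree with the observations. Our question is: *how many observations make that ratio small if the unknown response is promised to be simple?*

Theorem 4 of that paper treats one record. The explanation declares every mask harmless, and only the full mask has been queried. Against responses with one minimal harmful set, the fragility is exactly $n(2^{n-1}-1)/(2(n-1))$, with or without a limit of one recovery per chain. Its Appendix G.3 extends the obstruction to records made entirely of large harmless masks, and expressly makes no claim about arbitrary records. Its Theorem 8 covers arbitrary records, but uses unrestricted responses. These results leave open whether a modest, well-chosen record could protect against all simple alternatives.

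Simplicity does give the experimenter leverage. Suppose that $T$ is harmful and a superset $N$ has been observed harmless. Then the one permitted recovery has been spent on every chain through $T$ and $N$. A single query can therefore constrain exponentially many masks. We measure how far this effect can be exploited for all $T$ at once.

Table 1: Earlier results and what is added to them.

| Object | Earlier work | This paper |
|---|---|---|
| Lower bound for simple responses | All-harmless explanation; one query or only large masks (Anonymous, 2026) | Every record, explanation and ablation probability |
| Best record | Asymmetric covering codes and set-inclusion families, for other objectives (Cooper et al., 2002; Fomin et al., 2019) | A matching fragility bound at every budget |
| Exact coefficient | $q=1$ (Anonymous, 2026) | Optimum over records whenever $\binom q2\le n$ |
| Effect of the chain restriction | None at $q=1$ (Anonymous, 2026) | An exponential separation in query cost |

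The main contribution is Theorem 1. It rests on a moment inequality for arbitrary set families and on a construction showing that the inequality is tight up to polynomial factors. All proofs are in the appendices.

## 2 What a record must rule out

We use the model of Anonymous (2026), with $n\ge2$ and no ceiling on mask size. A *response* is a Boolean function $B$ on the masks $A\subseteq[n]$ with $B(\varnothing)=0$. An *explanation* is a monotone response $g$. Write
$$D=\{A:g(A)=0\},\qquad \mu=|D|/2^n .$$
A *record* $\Gamma$ consists of $q$ distinct nonempty masks labeled by $g$. A response is *consistent* if it has these labels.

Fix $p\in(0,1)$, and let $\nu_p$ include each unit independently with probability $p$. A *descent*, or recovery, is a pair $(A,A\cup\{i\})$ with labels $(1,0)$. With $A\sim\nu_p$, put
$$e(B)=\Pr[B(A)\ne g(A)],\qquad \eta(B)=\frac1n\sum_{i=1}^n\Pr[B(A\setminus\{i\})=1,\ B(A\cup\{i\})=0].$$
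The fragility against a class $\mathcal C$ is
$$\beta^{\mathcal C}_\Gamma=\sup\{e(B)/\eta(B):B\in\mathcal C\text{ consistent with }\Gamma\},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. At $p=1/2$, the ratio is $n/2$ times the number of errors per descent.

We consider four classes.

- **all** contains every response.
- **chain** contains the responses with at most one descent on each maximal chain from $\varnothing$ to $[n]$.
- **one** contains the responses $B\ge g$ whose *excess* $\{A\in D:B(A)=1\}$ has at most one inclusion-minimal member. Such a response has at most one unreported minimal harmful set.
- **simple** is the intersection of **one** and **chain**.

For $g\equiv0$, these are the two restrictions of Anonymous (2026, Theorem 4). That theorem also allows the minimal set to be restricted to a singleton. We cannot keep this extra condition for arbitrary records, because the $n$ singleton queries exclude every such response.

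For $g\equiv0$ and $p=1/2$, let $\beta_*^{\mathcal C}(n,q)$ be the least value of $\beta_\Gamma^{\mathcal C}$ over records with at most $q$ queries.

## 3 How many queries does robustness cost?

For $\theta>0$, define $z_\theta\in(1,2)$ by
$$z_\theta=2-p^\theta\quad(\theta\le1),\qquad p\,z_\theta^{1/\theta}+(1-p)(z_\theta-1)^{1/\theta}=1\quad(\theta\ge1).\tag{1}$$
The two definitions agree at $\theta=1$. For $K\ge1$, set
$$W_n(K)=\sup_{\theta>0}\ z_\theta^{\,n}K^{-\theta}.\tag{2}$$
The supremum of $z_\theta$ is the root $z_\infty$ of $z^p(z-1)^{1-p}=1$, so $W_n(1)=z_\infty^n$ (Appendix A.1). At $p=1/2$ this root is $\varphi=(1+\sqrt5)/2$.

**Theorem 1 (Query–fragility tradeoff for simple responses).** *Fix $p\in(0,1)$. There is a constant $C$, depending only on $p$, such that the following hold.*

*(a) For every explanation $g$ and every record $\Gamma$ with $q$ queries, either $\beta_\Gamma^{\rm simple}=\infty$ or*
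$$q+1\ \ge\ \mu\,W_n\!\left(1+\beta^{\rm simple}_\Gamma/p\right).\tag{3}$$

*(b) If $g$ depends on at most $r$ units, then for every $K\ge1$ some record satisfies*
$$q\le C\,2^r n^3\,W_n(K),\qquad \beta^{\rm simple}_\Gamma\le Cn^2K.\tag{4}$$

For $g\equiv0$ we have $\mu=1$ and $r=0$. The theorem then locates the whole optimal curve $(\log q,\log(1+\beta))$ within $O(\log n)$ in each coordinate. In general $\mu\ge2^{-r}$, so the same is true when $r=O(\log n)$, and the exponential rates match when $r=o(n)$. Part (a) concerns the final record, so it also applies to adaptively chosen queries.

Both parts pass through one quantity. The *face above $T$* is the family of supersets of $T$. A family $Z$ *blocks* a mask $A$ in this face if $T\subseteq N\subseteq A$ for some $N\in Z$. The blocked mass is
$$\delta_T(Z)=\Pr_{A\sim\nu_p}\big[\,T\subseteq N\subseteq A\text{ for some }N\in Z\ \big|\ T\subseteq A\,\big].\tag{5}$$
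A face with little blocked mass yields a simple response with a large ratio. Appendix A finds such a face by bounding the $\theta$-th moment of $\delta_T$ at a random $T$. Conversely, if every face has enough blocked mass, the Poincaré inequality bounds the fragility. Appendix B constructs such a record, using a different $\theta$ for each face dimension.

### 3.1 Consequences under uniform masks

**Corollary 2 (Explicit bounds and the golden-ratio threshold).** *Let $p=1/2$.*

*(i) For every explanation and every record with $q\ge1$ queries,*
$$1+2\beta_\Gamma^{\rm simple}\ \ge\ \max\left\{\frac{\mu\,(3/2)^n}{q+1},\ \ 2^{\,n-2\sqrt{n\ln((q+1)/\mu)}}\right\}.$$

*(ii) For fixed $\gamma>0$,*
$$\lim_{n\to\infty}\frac1n\log_2\!\big(1+\beta_*^{\rm simple}(n,2^{\gamma n})\big)=E(\gamma):=\sup_{\theta>0}\frac{\log_2z_\theta-\gamma}{\theta}.$$
*This exponent is positive exactly when $2^\gamma<\varphi$. Some record with $O(n^3\varphi^n)$ queries has fragility $O(n^2)$.*

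*(iii) If $\ln q/\ln n\to\infty$ and $\ln q=o(n)$, then*
$$\log_2\beta_*^{\rm simple}(n,q)=n-(2+o(1))\sqrt{n\ln q}.$$

*(iv) For every explanation, regardless of $\mu$, and every record with $\beta_\Gamma^{\rm chain}<\infty$, we have $q+1\ge\frac12W_n(1+2\beta_\Gamma^{\rm chain})$.*

For example, take $144$ units, the all-harmless explanation, and any million queries. By (i), some consistent simple response has ratio above $10^{19}$. The witness in (iv) is either a simple response or the order dual of one.

### 3.2 Exact values for small budgets

**Theorem 3 (Exact optimum).** *If $q\ge1$ and $\binom q2\le n$, then*
$$\beta_*^{\rm simple}(n,q)=\frac{n(2^d-1)}{2d},\qquad d=n-\max(1,q-1).$$

The case $q=1$ is the coefficient of Anonymous (2026, Theorem 4). A second query gains nothing. Each further query in this range roughly halves the optimum. The optimal record is a covering code of Cooper et al. (2002), and the proof is in Appendix D.2.

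## 4 Which restriction lowers the cost?

Without the chain restriction, the response may fail again above a harmless observation. Blocking then loses its force, and a different record is nearly optimal. Write $\binom d{\le t}=\sum_{i\le t}\binom di$.

**Theorem 4 (One minimal set, any number of recoveries).** *Let $g\equiv0$, $p=1/2$, and let $1\le t\le n/3$ be an integer. Every record with $q+1\le\frac12\binom nt$ satisfies*
$$1+2\beta^{\rm one}_\Gamma\ \ge\ \frac{2^{n-t}}{2\binom{n-t}{\le t}}.$$
*The record of all nonempty masks of size less than $t$ or at least $n-t$ satisfies*
$$q\le3\binom nt,\qquad \beta_\Gamma^{\rm one}\le\frac32\cdot\frac{2^{n-t}}{\binom{n-t}{t}}.$$

For fixed $\epsilon>0$ and $t\le(1/3-\epsilon)n$, the two statements match up to constant factors in both budget and fragility.

**Proposition 5 (No limit on minimal sets).** *For fixed $0<\gamma<1$,*
$$\beta_*^{\rm all}(n,2^{\gamma n})=2^{(1-\gamma+o(1))n},\qquad \beta_*^{\rm chain}(n,2^{\gamma n})\ge2^{\Omega(n)}.$$

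Table 2: Optimal records for $g\equiv0$ and $p=1/2$. The threshold base is the supremum of the $b$ for which $\beta_*(n,b^n)$ grows exponentially. Here $h$ is the binary entropy in bits.

| Class | Fragility exponent at $q=2^{\gamma n}$, below threshold | Threshold base |
|---|---|---|
| all | $1-\gamma$ | $2$ |
| chain | positive; value not determined | $2$ |
| one | $(1-\tau)\big(1-h(\frac\tau{1-\tau})\big)$, where $h(\tau)=\gamma$ and $\tau<\frac13$ | $(27/4)^{1/3}\approx1.890$ |
| simple | $E(\gamma)$ | $\varphi\approx1.618$ |

**Subexponentially many minimal sets behave like one.** Let $g\equiv0$, and let a consistent $B$ have minimal positive sets $T_1,\dots,T_m$. Each $B_i(A)=B(A)\mathbf 1\{T_i\subseteq A\}$ is consistent and has one minimal positive set. Every descent of $B_i$ is a descent of $B$, and $e(B)\le\sum_ie(B_i)$. Allowing $m$ minimal sets therefore multiplies $\beta^{\rm one}_\Gamma$ or $\beta^{\rm simple}_\Gamma$ by at most $m$. The last two rows of Table 2 are unchanged for $m=2^{o(n)}$.

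## 5 What the bounds leave open

The polynomial factors in (4) have not been optimized. The records attaining (4) come from a random construction. For explanations involving a linear number of units, (3) remains valid but need not be tight. For the class **chain** we determine the threshold and not the full curve.

Fragility is a worst case over compatible responses. Our results do not say which responses trained networks exhibit, and they place no limit on estimating prediction error by direct sampling.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It reports no experiments, and the proofs have not been machine-checked.

## REFERENCES

Anonymous. Finding is not certifying: Evidence reports for redundant mechanisms. Submission to ICLR 2027, 2026.

Jop Briët, Sourav Chakraborty, David García-Soriano, and Arie Matsliah. Monotonicity testing and shortest-path routing on the cube. *Combinatorica*, 32(1):35–53, 2012.

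Joshua N. Cooper, Robert B. Ellis, and Andrew B. Kahng. Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A*, 100(2):232–249, 2002. arXiv:math/0309081.

Fedor V. Fomin, Serge Gaspers, Daniel Lokshtanov, and Saket Saurabh. Exact algorithms via monotone local search. *Journal of the ACM*, 66(2), 2019. arXiv:1512.01621.

Robert G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11(1):3–18, 1965.

Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Douglas R. Stinson, Ruizhong Wei, and Lie Zhu. Some new bounds for cover-free families. *Journal of Combinatorial Theory, Series A*, 90(1):224–234, 2000.

## A The lower bound for arbitrary records

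We use two classical facts about $\nu_p$.

- **Harris's inequality** (Harris, 1960). If $U$ is an up-set and $D$ is a down-set, then $\nu_p(U\cap D)\le\nu_p(U)\nu_p(D)$.
- **The Poincaré inequality** (O'Donnell, 2014, Chapter 8). For a $\{0,1\}$-valued function $f$ and $X\sim\nu_p$,
$$\operatorname{Var}f\le p(1-p)\sum_i\Pr[f(X\setminus\{i\})\ne f(X\cup\{i\})].$$

### A.1 The constants

For $\theta\ge1$, the left side of the second equation in (1) is jointly continuous in $(z,\theta)$ and strictly increasing in $z$. It is below one at $z=1$ and above one at $z=2$. Hence $z_\theta$ is well defined and continuous in $\theta$.

The equation says that the power mean of order $1/\theta$ of $(z,z-1)$, with weights $(p,1-p)$, equals one. This mean lies between the geometric mean $z^p(z-1)^{1-p}$ and the arithmetic mean $z-1+p$. It tends to the geometric mean as $\theta\to\infty$. Therefore
$$2-p\le z_\theta\le z_\infty<2\quad(\theta\ge1),\qquad z_\theta\to z_\infty .\tag{6}$$
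For $\theta\le1$ we have $z_\theta\le2-p$, so $\sup_\theta z_\theta=z_\infty$. The function $W_n(K)$ is nondecreasing in $n$ and nonincreasing in $K$. Letting $\theta\to0$ shows that $W_n(K)\ge1$.

### A.2 A moment inequality for blocked mass

**Lemma 6.** *For each $\theta>0$ there is $\rho\in(0,1/2]$, depending only on $p$ and $\theta$, such that every family $Z\subseteq2^{[n]}$ satisfies*
$$\mathbb E_{T\sim\nu_\rho}\big[\delta_T(Z)^\theta\big]\le|Z|\,z_\theta^{-n}.$$

*Proof.* Write $z=z_\theta$ and $a=z-1$. Define
$$(u,v)=\begin{cases}(p^\theta,\ 1-p^\theta),&\theta\le1,\\[2pt] \big(pz^{1/\theta-1},\ (1-p)a^{1/\theta-1}\big),&\theta>1.\end{cases}$$
In both cases
$$z(u+v)=1+v,\qquad 0<v\le1.\tag{7}$$
For $\theta\le1$ this is immediate. For $\theta>1$, equation (1) reads $zu+av=1$, which gives the identity. Also $av=(1-p)a^{1/\theta}\le1-p\le a$ by (6), so $v\le1$.

We claim that for every $T$,
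$$\delta_T(Z)^\theta\le\sum_{N\in Z:\,N\supseteq T}u^{|N\setminus T|}(u+v)^{n-|N|}.\tag{8}$$

Suppose $\theta\le1$. The union bound gives $\delta_T(Z)\le\sum_{N\in Z:\,N\supseteq T}p^{|N\setminus T|}$. Since $x\mapsto x^\theta$ is subadditive and $u+v=1$, (8) follows.

Suppose $\theta>1$. Put $d=n-|T|$, and let $X$ be a $p$-biased subset of $[n]\setminus T$. Let $I(X)$ indicate that $T\cup X$ is blocked, and set $L(X)=z^{|X|}a^{d-|X|}$. By (1), $\mathbb E L^{1/\theta}=1$. Apply Hölder's inequality to
$$I=\big(I\,L^{1/\theta-1}\big)^{1/\theta}\big(L^{1/\theta}\big)^{1-1/\theta}.$$
This gives
$$\delta_T(Z)^\theta\le\mathbb E\big[I\,L^{1/\theta-1}\big]=\sum_{X:\,I(X)=1}u^{|X|}v^{d-|X|}.$$
Every $X$ in the last sum contains $N\setminus T$ for some $N\in Z$ with $N\supseteq T$. For a fixed such $N$, the sets $X\supseteq N\setminus T$ have total weight $u^{|N\setminus T|}(u+v)^{n-|N|}$. This proves (8).

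Multiply (8) by $v^{|T|}$ and sum over $T$. By the binomial theorem, each $N\in Z$ contributes exactly $(u+v)^n$, whatever its size. Hence
$$\sum_Tv^{|T|}\delta_T(Z)^\theta\le|Z|(u+v)^n.$$
Take $\rho=v/(1+v)$, divide by $(1+v)^n$, and use (7). □

### A.3 Proof of Theorem 1(a)

Let $Z$ consist of $\varnothing$ and the harmless observed masks, so $|Z|\le q+1$. Assume that $\beta=\beta^{\rm simple}_\Gamma$ is finite. We show that
$$\delta_T(Z)\ge(1+\beta/p)^{-1}\qquad\text{for every }T\in D.\tag{9}$$
If $T\in Z$, then $\delta_T(Z)=1$. Otherwise let $U$ be the up-set of masks blocked in the face above $T$, and define
$$B(A)=g(A)\vee\mathbf 1\{T\subseteq A,\ A\notin U\}.$$

*The response is consistent.* It keeps every positive label of $g$. Each $N\in Z$ either fails to contain $T$ or belongs to $U$, so $B(N)=0$.

*The response is simple.* Since $T\in D\setminus Z$, the mask $T$ is the unique minimal member of the excess. Consider a descent $(A,A')$. Then $g(A')=0$, and so $g(A)=0$. It follows that $T\subseteq A$, $A\notin U$ and $A'\in U\cap D$. A chain enters the up-set $U$ at most once, so it has at most one descent.

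*Its ratio is large.* Put $D_T=\{A\in D:T\subseteq A\}$ and $\delta=\delta_T(Z)$. Harris's inequality in the face above $T$ gives $\nu_p(U\cap D)\le\delta\,\nu_p(D_T)$. A descent ending at $A'$ contributes $\nu_p(A')/(np)$ to $\eta$, and at most $n$ descents end at $A'$. Thus
$$e(B)\ge(1-\delta)\,\nu_p(D_T),\qquad \eta(B)\le\frac\delta p\,\nu_p(D_T).$$
Since $\nu_p(D_T)>0$ and $e(B)\le\beta\eta(B)$, we get $1-\delta\le\beta\delta/p$. This is (9).

Lemma 6 and (9) now give, for every $\theta>0$,
$$(q+1)z_\theta^{-n}\ge\nu_\rho(D)\,(1+\beta/p)^{-\theta}.$$
Finally, $D$ is a down-set and $\rho\le1/2$, so $\nu_\rho(D)\ge\nu_{1/2}(D)=\mu$. Taking the supremum over $\theta$ proves (3). □

## B Records that match the lower bound

In this appendix, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences.

### B.1 A binomial estimate

Let $\mathrm{KL}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, and put $s_1=p(2-p)$. For $d\ge1$ and $0\le j\le d$, the value $j$ is a mode of $\mathrm{Bin}(d,j/d)$. Therefore
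$$\binom dj\Big(\frac jd\Big)^j\Big(1-\frac jd\Big)^{d-j}\ge\frac1{d+1}.\tag{10}$$
If $s\in[p,s_1]$, $0\le m\le d\le n$ and $|m-sd|\le1$, then
$$\Pr[\mathrm{Bin}(d,p)=m]\ge\frac cn\exp\big(-d\,\mathrm{KL}(s\|p)\big).\tag{11}$$
This is trivial for $d=0$. Otherwise put $x=m/d$. By (10), the probability is at least $\exp(-d\,\mathrm{KL}(x\|p))/(d+1)$. Moreover,
$$\mathrm{KL}(x\|p)=\mathrm{KL}(s\|p)+\mathrm{KL}(x\|s)+(x-s)\ln\frac{s(1-p)}{p(1-s)}.$$
The last two terms are at most $C/d$, because $|x-s|\le1/d$ and $\mathrm{KL}(x\|s)\le(x-s)^2/(s(1-s))$. This proves (11).

### B.2 Blocking every face

**Lemma 7.** *For $n\ge1$ and $K\ge1$ there is a family $Z\ni[n]$ with $|Z|\le Cn^3W_n(K)$ and $\delta_T(Z)\ge c/(nK)$ for every $T\subseteq[n]$.*

*Proof.* Since $W_n$ is nonincreasing, we may assume $K\ge2$. Write $W=W_n(K)$.

A *$\theta$-draw* is a random mask that includes each unit independently with probability $1/z_\theta$. With $z=z_\theta$ and $a=z-1$, it equals a given mask $N$ with probability $z^{-n}a^{n-|N|}$. A *batch* consists of $[n]$ and $\lceil CnW\rceil$ independent $\theta$-draws.

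We prove the following claim. For each $d\in\{0,\dots,n\}$ there is a $\theta$ such that, for each fixed $T$ of size $n-d$, a batch gives $\delta_T\ge c/(nK)$ with probability at least $1/6$.

The claim implies the lemma. Take the union of $6n$ independent batches for each $d$. Blocked mass can only increase when masks are added, so a fixed $T$ fails with probability at most $(5/6)^{6n}<2^{-n}$. Some outcome therefore works for all $T$.

To prove the claim, call a draw a *$j$-hit* if it contains $T$ and exactly $j$ further units. This has probability
$$z^{-n}\binom dja^{d-j}.\tag{12}$$
Use the first of the following cases that applies.

**Case 1: $K\ge p^{-pd}$.** Here one mask blocks enough. If $p^d\ge p/K$, the full mask suffices. Otherwise let $j$ be the least integer with $p^j\le1/K$. Then $pd\le j\le d-1$ and $p^j>p/K$.

Choose $\theta\in(0,1]$ with $p^\theta=j/d$, so that $a=1-j/d$. By (10) and (12), a $j$-hit has probability at least
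$$\frac{z^{-n}p^{-\theta j}}{d+1}\ge\frac{z^{-n}K^\theta}{n+1}\ge\frac1{(n+1)W}.$$
The batch contains a $j$-hit with probability at least $1/2$. One hit gives $\delta_T\ge p^j>p/K$.

**Case 2: $\exp(d\,\mathrm{KL}(s_1\|p))\le K<p^{-pd}$.** Here several hits are combined. Take
$$\theta=1,\qquad j=\lceil pd\rceil,\qquad M=\lceil p^{-j}/K\rceil.$$
Since $p^{-j}>K$, we have $M\le2p^{-j}/K$. Now $a=1-p$, so by (11) and (12) a $j$-hit has probability
$$z^{-n}p^{-j}\Pr[\mathrm{Bin}(d,p)=j]\ge cz^{-n}p^{-j}/n.$$
The expected number of draws needed for $M$ hits is at most $Cnz^n/K\le CnW$. By Markov's inequality, a batch with a large enough constant contains $M$ hits with probability at least $1/2$. Conditional on this, the first $M$ hits, with $T$ removed, are independent uniform $j$-subsets of $[n]\setminus T$.

Put $i=\lfloor p(d-j)\rfloor$ and $m=j+i$. Then $m\le d$ and $|m-s_1d|\le1$. Define
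$$w=\Pr[\mathrm{Bin}(d,p)=m],\qquad f=\binom{d-j}{i}\Big/\binom dm .$$
Two applications of (11) give
$$w\ge\frac c{nK},\qquad wf=p^j\Pr[\mathrm{Bin}(d-j,p)=i]\ge\frac{cp^j}n.$$

Let $Y$ be the fraction of the $m$-subsets of $[n]\setminus T$ that contain one of the $M$ random $j$-sets, and put $y=\min(1,Mf)$. Each $j$-set lies in a fraction $f$ of the $m$-sets, so $Y\le y$. By symmetry, a fixed $m$-set contains a uniform $j$-set with probability $f$. Hence
$$\mathbb EY=1-(1-f)^M\ge y/2.$$
These two bounds imply that $Y\ge y/4$ with probability at least $1/3$. On that event,
$$\delta_T\ge wY\ge\tfrac14\min(w,Mwf)\ge\frac c{nK}.$$
The overall success probability is at least $1/6$.

**Case 3: $K<\exp(d\,\mathrm{KL}(s_1\|p))$.** Here a constant fraction of a whole level is blocked. Choose $s\in(p,s_1)$ with $d\,\mathrm{KL}(s\|p)=\ln K$. The function $\theta\mapsto pz_\theta^{1/\theta}$ is continuous on $[1,\infty)$, equals $s_1$ at $\theta=1$, and tends to $p$. Choose $\theta>1$ at which it equals $s$. By (1),
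$$z=\Big(\frac sp\Big)^\theta,\qquad a=\Big(\frac{1-s}{1-p}\Big)^\theta,\qquad\text{so}\qquad(z^sa^{1-s})^d=K^\theta .$$

Put $m=\lceil sd\rceil$. For an $m$-set $X\subseteq[n]\setminus T$, a draw $N$ satisfies $T\subseteq N\subseteq T\cup X$ with probability
$$z^{-(n-d)}(a/z)^{d-m}=z^{-n}z^ma^{d-m}\ge z^{-n}K^\theta\ge1/W.$$
The first inequality uses $z>a$ and $m\ge sd$. The batch therefore blocks each such $T\cup X$ with probability at least $1/2$. Consequently, with probability at least $1/3$ it blocks at least a quarter of them. By (11), their total conditional mass is at least $c/(nK)$. This proves the claim. □

### B.3 The shape of a simple response

**Lemma 8.** *Suppose that every nonempty maximal member of $D$ has been queried. If a consistent simple response $B$ has nonempty excess $F$, with minimal member $T$, then $F$ is a down-set of the face above $T$.*

*Proof.* Every member of $F$ contains the unique minimal member $T$. Suppose that $T\subseteq A\subseteq A'$, with $A'\in F$ and $A\notin F$. Then $A\in D$, so $B(A)=0$. Let $N\supseteq A'$ be maximal in $D$. The labels of $B$ at $T,A,A',N$ are $1,0,1,0$. A maximal chain through these four masks has two descents, which is a contradiction. □

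### B.4 Proof of Theorem 1(b)

Let $g$ depend only on $J$, where $|J|\le r$. If $J=[n]$, query every nonempty mask. Otherwise apply Lemma 7 on the ground set $[n]\setminus J$. It gives a family $Z'$ with $|Z'|\le Cn^3W_n(K)$ and blocked mass at least $\delta=c/(nK)$ in every face.

Query all nonempty masks $S\cup N$ with $S\subseteq J$ and $N\in Z'$. This respects the budget in (4). Every maximal member of $D$ contains $[n]\setminus J$, which belongs to $Z'$, so Lemma 8 applies.

Let $B\ne g$ be consistent and simple, with excess $F$ and minimal member $T$. Put $T'=T\setminus J$ and $I=[n]\setminus(J\cup T)$. For $S\subseteq J$, define
$$F_S=\{X\subseteq I:S\cup T'\cup X\in F\}.$$
Suppose that $F_S$ is nonempty. Then $g(S)=0$, $T\cap J\subseteq S$, and $F_S$ is a down-set.

If $X\in F_S$ and $T'\subseteq N\subseteq T'\cup X$ for some $N\in Z'$, then Lemma 8 puts the queried mask $S\cup N$ in $F$. This contradicts consistency. Hence $\nu_p(F_S)\le1-\delta$, and the Poincaré inequality gives
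$$\delta\,\nu_p(F_S)\le p(1-p)\sum_{i\in I}\Pr\big[X\setminus\{i\}\in F_S,\ X\cup\{i\}\notin F_S\big].$$

Since $g(S)=0$, every edge counted on the right is a descent of $B$. Multiply by $\Pr[A\cap J=S,\ T'\subseteq A]$ and sum over $S$. The result is
$$\delta\,e(B)\le p(1-p)\,n\,\eta(B).$$
Thus $\beta_\Gamma^{\rm simple}\le n/(4\delta)\le Cn^2K$. □

## C Proof of Corollary 2

Here $p=1/2$. Put $x=\theta\ln2$ and $\psi(x)=\ln(2-\exp(-x))$, so that $\ln z_\theta=\psi(x)$ for $\theta\le1$. Differentiation gives $\psi(0)=0$, $\psi'(0)=1$, $\psi''(0)=-2$, and $-2\le\psi''<0$ on $[0,\infty)$. In particular, $\psi(x)\ge x-x^2$.

With $\ell=\ln((q+1)/\mu)$, Theorem 1(a) says that for every $\theta>0$,
$$\log_2(1+2\beta_\Gamma^{\rm simple})\ge\frac{n\ln z_\theta-\ell}{x}.\tag{13}$$

**Part (i).** The first bound is the case $\theta=1$. For the second, take $x=\sqrt{\ell/n}$. If $x\ge1/2$, the asserted bound is at most one and holds trivially. Otherwise $\theta<1$, and the right side of (13) is at least $n-nx-\ell/x=n-2\sqrt{n\ell}$.

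**Part (ii).** Applying (13) for each fixed $\theta$ shows that the lower limit is at least $E(\gamma)$.

Letting $\theta\to\infty$ gives $E\ge0$, and $z_\theta\le2^\theta$ gives $E\le1$. As a finite supremum of affine functions, $E$ is convex, and hence continuous, on $(0,\infty)$.

For $0<\gamma'<\gamma$, take $K=2^{nE(\gamma')}$. Then $W_n(K)\le2^{\gamma'n}$, so Theorem 1(b) bounds the upper limit by $E(\gamma')$. Now let $\gamma'\to\gamma$. The positivity criterion follows from $\sup_\theta z_\theta=\varphi$. The last assertion is Theorem 1(b) with $K=1$.

**Part (iii).** The lower bound follows from (i). For the upper bound, fix $\epsilon\in(0,1)$. Put $\Delta=2(1-\epsilon)\sqrt{n\ln q}=o(n)$ and $K=2^{n-\Delta}$. Then
$$\ln(z_\theta^nK^{-\theta})=n(\ln z_\theta-x)+\Delta x.\tag{14}$$
Choose $x_0\in(0,\ln2)$ such that $\psi(x)\le x-(1-\epsilon)x^2$ on $[0,x_0]$. On this interval, (14) is at most
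$$\frac{\Delta^2}{4(1-\epsilon)n}=(1-\epsilon)\ln q.$$
For $x\ge x_0$, the concavity of $\psi$ and (6) give
$$\frac{\ln z_\theta}{x}\le\max\Big\{\frac{\psi(x_0)}{x_0},\ \log_2\varphi\Big\}<1,$$
so (14) is negative there for all large $n$.

Hence $W_n(K)\le q^{1-\epsilon}$, and eventually $Cn^3W_n(K)\le q$. Theorem 1(b) gives $\log_2\beta_*^{\rm simple}(n,q)\le n-\Delta+O(\log n)$. Let $\epsilon\to0$.

**Part (iv).** If $\mu\ge1/2$, use Theorem 1(a) and $\beta^{\rm simple}_\Gamma\le\beta^{\rm chain}_\Gamma$.

Otherwise define $B^*(A)=1-B([n]\setminus A)$ for any Boolean function $B$. Since $g\not\equiv0$, the function $g^*$ is an explanation, and its harmless fraction is $1-\mu>1/2$. The nonempty complements of the queried masks form a record $\Gamma^*$ for $g^*$ with at most $q$ queries.

Let $B$ be simple for $g^*$ and consistent with $\Gamma^*$. Then $B^*\le g$, so $B^*(\varnothing)=0$, and $B^*$ is consistent with $\Gamma$. Complementation reverses chains and carries descents of $B$ bijectively to descents of $B^*$. At $p=1/2$ it also preserves $e$ and $\eta$. Thus $\beta_\Gamma^{\rm chain}\ge\beta_{\Gamma^*}^{\rm simple}$, and Theorem 1(a) for $g^*$ finishes the proof. □

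## D Exact coefficients and the other classes

Throughout this appendix, $g\equiv0$ and $p=1/2$.

### D.1 Routing to the top levels

For $0\le k<d$, put
$$\lambda(d,k)=\frac{\sum_{i>k}\binom di}{(k+1)\binom d{k+1}}=\frac1{k+1}\sum_{i\ge0}\ \prod_{l=1}^i\frac{\max(d-k-l,0)}{k+1+l}.$$
The second expression shows that $\lambda$ is nondecreasing in $d$ and nonincreasing in $k$. The first gives
$$\lambda(d,0)=\frac{2^d-1}d,\qquad \lambda(d,k)\le\frac{2^d}{(d-k)\binom dk}.\tag{15}$$
The next lemma adapts the flow argument of Anonymous (2026, Appendix G.1), which is the case $k=0$.

**Lemma 9.** *Let $F$ be a family in a $d$-cube, each of whose members omits more than $k$ coordinates. If $V$ upward edges leave $F$, then $|F|\le\lambda(d,k)V$.*

*Proof.* From every vertex omitting more than $k$ coordinates, route a unit of flow along a uniformly random upward path. Stop when exactly $k$ coordinates are omitted. By symmetry, an edge whose upper end omits $l\ge k$ coordinates carries $\lambda(d,l)\le\lambda(d,k)$ units. All flow that starts in $F$ must cross one of the $V$ edges. □

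### D.2 Proof of Theorem 3

Put $t=\max(1,q-1)$, so that $d=n-t\ge1$.

*Lower bound.* Take a record with at most $q$ queries. If it omits $[n]$, the response that is positive only at $[n]$ has infinite ratio. Otherwise choose one unit outside each other queried mask, and enlarge the chosen set to a set $T$ of size $t$. The only queried superset of $T$ is $[n]$. The response $\mathbf 1\{T\subseteq A\ne[n]\}$ is therefore consistent and simple. It has $2^d-1$ errors and $d$ descents, which gives the stated ratio.

*Upper bound.* We use a record containing $[n]$ in which every nonempty $T$ has a queried superset $N$ with $|N\setminus T|\le d$. For $q=1$, the full mask alone has this property.

For $q\ge2$, use the code of Cooper et al. (2002, Lemma 11). Take disjoint sets $E_0,\dots,E_t$ with $|E_i|=i$, which is possible because $\binom q2\le n$. Query their complements. If $|T|\ge t$, take $N=[n]$. Otherwise $T$ is disjoint from one of the $|T|+1$ sets $E_{t-|T|},\dots,E_t$, and the complement of that set serves as $N$.

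Now let a consistent simple response have nonempty positive family $F$, with minimal member $T$. Choose $N$ as above and put $j=|N\setminus T|$. Since $T$ is unqueried, $1\le j\le d$. Partition the face above $T$ into $j$-cubes by fixing all coordinates outside $N\setminus T$. The top of each cube contains $N$, so it lies outside $F$ by Lemma 8.

Apply Lemma 9 with $k=0$ in each cube and sum. There are at most $\lambda(j,0)\le(2^d-1)/d$ errors per descent. Multiplying by $n/2$ completes the proof. □

### D.3 Proof of Theorem 4

*Lower bound.* Let $Z$ consist of the queried masks and $\varnothing$. At least $\frac12\binom nt\ge|Z|$ sets of size $t$ lie outside $Z$. Choose $T$ uniformly among them.

A mask of size less than $n-t$ contains at most $\binom{n-t}t$ sets of size $t$. The expected number of such members of $Z$ above $T$ is therefore at most $\binom{n-t}t$. Also, $T$ has only $\binom{n-t}{\le t}$ supersets of size at least $n-t$. So for some $T\notin Z$, the number $q_T$ of members of $Z$ above $T$ is at most $2\binom{n-t}{\le t}$.

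The response $\mathbf 1\{T\subseteq A,\ A\notin Z\}$ is consistent and has the unique minimal positive set $T$. It has $2^{n-t}-q_T$ errors and at most $nq_T$ descents. Hence $1+2\beta^{\rm one}_\Gamma\ge2^{n-t}/q_T$, which is infinite if $q_T=0$.

*Upper bound.* For $i\le n/3$ we have $\binom n{i-1}\le\frac12\binom ni$. The stated record therefore has at most $3\binom nt$ queries.

The minimal positive set of a nonzero consistent response is unqueried, so its face has dimension $d$ with $t<d\le n-t$. Every positive mask omits more than $t$ units. Lemma 9 and (15) give
$$\beta_\Gamma^{\rm one}\le\frac n2\,\lambda(n-t,t)\le\frac{n}{2(n-2t)}\cdot\frac{2^{n-t}}{\binom{n-t}t}\le\frac32\cdot\frac{2^{n-t}}{\binom{n-t}t}.\qquad\square$$

The ratio $\binom{n-t}{\le t}/\binom{n-t}t$ is at most $t+1$. When $t\le(1/3-\epsilon)n$, a geometric series bounds it by a constant depending on $\epsilon$. To obtain the row **one** of Table 2, apply the two bounds with $t/n$ slightly above and slightly below $\tau$. The exponent is positive for $\tau<1/3$. Taking $t=\lfloor n/3\rfloor$ gives polynomial fragility, so the threshold base is $2^{h(1/3)}=(27/4)^{1/3}$.

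### D.4 Proof of Proposition 5

Anonymous (2026, Theorem 8) proves that $\beta_\Gamma^{\rm all}\ge(2^n-q-1)/(2q)$ under uniform masks. For $g\equiv0$, the witness is positive on all unqueried nonempty masks and has at most $nq$ descents.

For the matching record, choose $\kappa<1/2$ with $h(\kappa)=\gamma$, and put $k=\lfloor\kappa n\rfloor$. Query the $\binom n{\le k}\le2^{\gamma n}$ masks that omit at most $k$ units. Lemma 9 and (15) give
$$\beta_\Gamma^{\rm all}\le2^n\Big/\binom nk=2^{(1-\gamma+o(1))n}.$$

For the class **chain**, take any record with $q\le2^{\gamma n}$. Let $U$ be the up-set generated by the queried masks of size at least $n/2$, and put
$$B(A)=\mathbf 1\{|A|\ge n/2,\ A\notin U\}.$$
This response is consistent. Every descent enters $U$, so there is at most one on each chain. Moreover, $e(B)\ge\frac12-\nu_{1/2}(U)$ and $\eta(B)\le2\nu_{1/2}(U)$.

Choose $\sigma\in(0,1/2)$ with $h(\sigma)<1-\gamma$. A member of $U$ either has size above $(1/2+\sigma)n$, or arises by adding at most $\sigma n$ units to a queried mask. Hence
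$$\nu_{1/2}(U)\le2^{(h(1/2-\sigma)-1)n}+2^{(\gamma+h(\sigma)-1)n}.$$
Both terms are exponentially small, so $e(B)/\eta(B)$ is exponentially large. □

## E How the results relate to earlier work

**Transcript fragility.** The model, the coefficient and both restrictions are due to Anonymous (2026), which is the closest earlier work. The witness in Appendix A.3 extends the construction in its Appendix G.3 from a singleton minimal set and $g\equiv0$ to a general minimal set and explanation. For $q$ harmless masks of size at least $n-k\ge2$, including the full mask, that appendix obtains the lower bound $n(2^{n-k}-2q)/(4q(n-1))$. This can exceed our bound on those particular records. It becomes vacuous once a sufficiently small mask is added. Lemma 6 supplies a suitable minimal set for every record, and Lemma 7 shows that the resulting bound is optimal up to polynomial factors.

**Covering codes and local search.** An asymmetric covering code gives every set a nearby superset. Cooper et al. (2002) determine the minimum size of these codes at small coradius and also give random constructions. Theorem 3 uses their code, and its lower bound parallels theirs. What is added is the exact fragility. The constant $2-p^\theta$ in (1) is the constant $2-1/c$ of monotone local search, with $c=p^{-\theta}$ (Fomin et al., 2019). After complementation, Case 1 of Lemma 7 is a version of their set-inclusion estimate. Cases 2 and 3 control the measure of a union of blocked regions, which a single nearby superset does not capture.

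**Separating families and probabilistic tools.** Drawing a biased random set that contains one prescribed set and avoids another, as in Case 3, is the standard construction of cover-free families (Stinson et al., 2000). Raising a union bound to a power $\theta\le1$ and then optimizing the power is a device of Gallager (1965). In Lemma 6, that range of $\theta$ reaches only the base $3/2$ at $p=1/2$. The weighted Hölder step for $\theta>1$ accounts for overlap among blocked regions and produces the golden ratio. The routing in Lemma 9 follows Anonymous (2026), which credits Briët et al. (2012).
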